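# Time-uniform confidence balls for a common mean under unknown, adaptively chosen noise

Claude

*Autonomous unpublished manuscript*

## Abstract

Observations of one quantity often differ enormously in quality, with no indication of which ones are good. For independent Gaussian observations the best achievable error is known up to polylogarithmic factors, provided the good observations outnumber the dimensions. We remove independence, Gaussianity and the restriction on dimension. Each noise law may be chosen after seeing the past, subject only to having symmetric unimodal projections. We construct confidence balls in $\mathbb R^d$ which cover the common mean at all times with probability $1-\alpha$ and need no information about the noise. If $m\gtrsim\log(t/\alpha)$ of the first $t$ observations have at most unit noise per direction, the radius is of order at most
$$\sqrt{d/m}+\max\{\varphi,\varphi^{1/3}\},\qquad \varphi=\sqrt t\,\log^{3/2}(t/\alpha)/m^2 .$$
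For $\alpha\le 1/t$ this is the minimax error up to a universal constant, already for independent Gaussian data.

## 1 Introduction

How much can be learned from a few good measurements hidden among many bad ones? The question arises whenever reports from annotators, sensors or clients of unknown reliability are pooled, and it is studied under the name *entangled mean estimation*. Compton and Valiant (2024) nearly settled it on the real line. Diakonikolas et al. (2025) did so in higher dimension when good observations are plentiful. Both assume independence. Yet sources are recruited and dropped because of what they reported, and volatility responds to past shocks. Table 1 summarizes earlier results, which Section 5 discusses.

Dependence is a real obstacle. The known analyses use either uniform convergence of interval counts or independent batches of data. The former is false for adaptively chosen Gaussian variances (Section 4), and the latter are unavailable. To our knowledge the optimal error under dependence was unknown even for $d=1$. We show that, at high confidence, dependence costs only a constant factor.

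**Contributions**

1. Section 3.1 gives a scalar confidence interval for dependent data. Its length does not depend on the location of the mean or on the range of the noise scales.
2. Section 3.2 gives confidence balls in every dimension, computable in time polynomial in $t$, $d$ and $1/\alpha$. The dimension enters only through $\sqrt{d/m}$, with no logarithmic factor, and $m$ may be far smaller than $d$.
3. Section 3.3 gives a matching lower bound for independent Gaussian data. For $\alpha\le1/t$ and $m\gtrsim\log(1/\alpha)$, this determines the minimax error up to constants.

**Table 1.** Estimating a common mean when $m$ of $t$ observations are good.

| Reference | Dimension | Dependent? | Non-Gaussian? | Gap to the minimax error |
|---|---|---|---|---|
| Liang and Yuan (2020) | $1$ | | | polynomial |
| Devroye et al. (2023) | $1$ | | ✓ | polynomial |
| Compton and Valiant (2024) | $1$ | | | polylogarithmic |
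| Diakonikolas et al. (2025) | $d\le m/\mathrm{polylog}$ | | | polylogarithmic |
| This paper | any | ✓ | ✓ | constant if $\alpha\le1/t$, otherwise $O(\log^{3/2}t)$ |

## 2 Problem Setting

Let $X_b=\mu+\xi_b$, $b\ge1$, be an $\mathbb R^d$-valued process adapted to a filtration $(\mathcal F_b)$, where $\mu$ is fixed and unknown. Write $\mathbb P_b$ for probability conditional on $\mathcal F_b$.

**Assumption 2.1.** Almost surely, for every $b$ and every unit vector $u$, the conditional law of $\langle u,\xi_b\rangle$ given $\mathcal F_{b-1}$ is symmetric about zero and unimodal. Unimodality means that $r\mapsto\mathbb P_{b-1}(|\langle u,\xi_b\rangle|\le r)$ is concave on $[0,\infty)$.

This assumption is in force throughout. It allows centered Gaussians with any covariance, symmetric log-concave laws, and all mixtures of these. No moments are required. The law of $\xi_b$ may be chosen by an adversary who knows $\mu$ and the past.

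For $\alpha\le1/2$ we seek centers $\hat\mu_t$ and radii $r_t$, computed from the first $t$ observations, such that
$$\mathbb P\big(\forall t:\ \|\hat\mu_t-\mu\|\le r_t\big)\ge1-\alpha. \tag{1}$$
The size of $r_t$ will depend on the number of good observations.

**Definition 2.2.** Step $b$ is *$(\sigma,\tau)$-precise* if $\mathbb P_{b-1}(\|\xi_b\|\le\tau)\ge\frac12$ and $\mathbb P_{b-1}(|\langle u,\xi_b\rangle|\le\sigma)\ge\frac12$ for every unit vector $u$. We write $m_t(\sigma,\tau)$ for the number of such steps up to time $t$.

A Gaussian step with covariance $\Sigma$ is precise with $\sigma^2=\|\Sigma\|$ and $\tau^2=2\operatorname{tr}\Sigma$. In the *subset-of-signals model* of earlier work, the observations are independent Gaussians and at least $m$ of them have $\Sigma\preceq\mathrm{Id}$. In that model $m_t(1,\sqrt{2d})\ge m$.

**Additional Notation.** Let $g(x)=\max\{x,x^{1/3}\}$ and $X_{a:b}=(X_a,\dots,X_b)$. The letters $c,C$ denote positive universal constants. Powers of two may have negative exponents, and ties are broken by fixed measurable rules. At time $t\ge2$ we use
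$$k=\lceil K\log(t/\alpha)\rceil,\qquad \ell=4k,$$
where $K$ is a sufficiently large universal constant.

## 3 Derivations

### 3.1 Bounds for the Real Line

**Comparing intervals.** Consider scalar observations $Y_1,\dots,Y_n$ with center $\nu$, where $2\le n\le t$. Of two intervals of equal length, the one closer to $\nu$ is at least as likely at every step. A significant difference between their counts therefore tells us on which side $\nu$ lies.

**Choosing the intervals.** A *cell of length $w$* is an open interval $(x,x+w)$ with $x\in\frac{w}{16t}\mathbb Z$. Let $N(I)$ be the number of observations in $I$. There are infinitely many cells, and under dependence their counts cannot all be trusted at once. We use only cells whose length is bounded in terms of the smallest gap in the data. Once two observations have landed in such a cell, it belongs to a short list determined by those two observations, so a martingale bound applies from then on.

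> **Algorithm 1 (scalar interval).** Input: $Y_{1:n}$, $t$, $\ell$.
>
> 1. Let $a<b$ minimize $|Y_a-Y_b|$, with minimum $D$. Set $J=[Y_a-e^\ell D,\ Y_a+e^\ell D]$.
> 2. Remove from $J$ every $z$ with $\big|\sum_i\operatorname{sign}(Y_i-z)\big|>\sqrt{2t\ell}$.
> 3. Consider each power of two $w\le e^{2\ell}D$ and each ordered pair $I,I'$ of disjoint cells of length $w$ at distance at most $tw$. The pair *fires* if
> $$N(I)-N(I')>2+\sqrt{2\ell\,(N(I)+N(I'))}.$$
> If it fires, remove from $J$ every point at least as close to the midpoint of $I'$ as to the midpoint of $I$.
> 4. Return the closure of $J$.

Only cells $I$ containing at least three observations can fire, so the running time is polynomial in $t$ and $\ell$.

**Theorem 3.1.** *The interval $J$ returned by Algorithm 1 has the following properties, for a universal constant $C_0$.*

*(a) $\mathbb P(\nu\notin J)\le e^{-3k}$.*

*(b) Fix $\sigma>0$ and an integer $m\ge C_0\ell$. Outside an event of probability $e^{-3k}$, if at least $m$ steps satisfy $\mathbb P_{b-1}(|Y_b-\nu|\le\sigma)\ge\frac12$, then $J$ has half-length at most*
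$$3C_0\,\sigma\, g\big(\sqrt t\,\ell^{3/2}/m^2\big).$$

*Proof.* Given in Appendix B.

### 3.2 Arbitrary Dimension

Applying Theorem 3.1 to each coordinate would multiply its bound by $\sqrt d$. We instead apply it inside a subspace of dimension at most $k$, and use a weighted mean in the remaining directions.

**Weighted means.** Define
$$\kappa(y)=\frac1{1+\|y\|^2},\qquad \psi(y)=\kappa(y)\,y .$$
Averaging with weights $\kappa((X_b-\theta)/R)$ suppresses noisy observations, but biases the result toward the current guess $\theta$. A trace bound will show that this bias is significant in only a few directions.

For a split time $s$, an index $a\le s$ and a bandwidth $R$, let $V(s,a,R)$ be the span of the top $\min\{k,d\}$ eigenvectors of
$$B=\sum_{b\le s}\psi\Big(\frac{X_b-X_a}{R}\Big)\psi\Big(\frac{X_b-X_a}{R}\Big)^{\!\top}. \tag{2}$$
The matrix is centered at an observation rather than at $\theta$. The subspace is therefore known at time $s$, and later observations can be used to estimate $\mu$ within it.

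For a subspace $V$ of dimension at most $k$, let $\Pi_V$ be the orthogonal projection. Let $U(V)$ be a $\frac12$-net of its unit sphere with at most $7^k$ points. Such a net can be built greedily in time $e^{O(k)}$.

> **Algorithm 2 (confidence ball).** Input: $X_{1:t}$, $\alpha$.
>
> If $t<48k+2$, return $\mathbb R^d$. Otherwise do the following for each $s=48k,\dots,t-2$, and return the smallest of the resulting balls.
>
> Let $a<b\le s$ minimize $\|X_a-X_b\|$, with minimum $D$. Start from center $\theta=X_a$ and radius $r=e^kD$. While $r>0$:
>
> 1. Let $\operatorname{dist}_s(\theta)$ be the $48k$-th smallest of the distances $\|X_b-\theta\|$, $b\le s$. Let $R$ be the least power of two that is at least $r+\operatorname{dist}_s(\theta)$.
> 2. Let $X_a$ be the point of $X_{1:s}$ nearest to $\theta$, and let $V=V(s,a,R)$.
> 3. For each $u\in U(V)$, run Algorithm 1 on $(\langle u,X_b\rangle)_{s<b\le t}$ to get $J_u$. Find $p\in V$ with $\langle u,p\rangle\in J_u$ for all $u$, and stop if there is none. Let $\rho$ be the largest half-length of the $J_u$.
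> 4. Let $\bar X$ be the mean of $X_{1:s}$ with weights $\kappa((X_b-\theta)/R)$, and let $W_\theta$ be the total weight.
> 5. Let $r'=r/2+33R/\sqrt{W_\theta}+4\rho$. If $r'>3r/4$, stop. Otherwise set $\theta\leftarrow p+(\mathrm{Id}-\Pi_V)\bar X$ and $r\leftarrow r'$.

**Theorem 3.2.** *The balls returned by Algorithm 2 satisfy (1). The algorithm runs in time polynomial in $t$, $d$ and $1/\alpha$, counting eigendecompositions and linear programs as polynomial-time operations.*

*Proof.* Given in Appendix C.2.

Coverage requires no precise steps at all. The next result bounds the radius when there are some.

**Theorem 3.3.** *Fix any $\sigma,\tau>0$ and write $m_t=m_t(\sigma,\tau)$. With probability at least $1-\alpha$, all the balls contain $\mu$, and for every $t$ with $m_t\ge C\log(t/\alpha)$,*
$$r_t\le C\left[\frac{\tau}{\sqrt{m_t}}+\sigma\, g\!\left(\frac{\sqrt t\,\log^{3/2}(t/\alpha)}{m_t^2}\right)\right]. \tag{3}$$

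*Proof.* Given in Appendix C.3.

The bound has four notable features: (i) the algorithm is not told $\sigma$, $\tau$ or $m_t$; (ii) the imprecise steps may have any scale; (iii) the precise steps may occur at adaptively chosen times; (iv) the ambient dimension does not appear.

### 3.3 Optimality

**Theorem 3.4.** *Let $\alpha\le1/100$ and $4\log(1/\alpha)\le m\le t$. Suppose an estimator has error at most $r$ with probability at least $1-\alpha$ on every instance of the subset-of-signals model with parameters $t,m,d$. Then*
$$r\ge c\left[\sqrt{\frac dm}+g\!\left(\frac{\sqrt t\,\log^{3/2}(1/\alpha)}{m^2}\right)\right]. \tag{4}$$

*Proof.* Given in Appendix D.

When $\alpha\le1/t$ we have $\log(t/\alpha)\le2\log(1/\alpha)$, so (3) and (4) match.

**Corollary 3.5.** *Let $\alpha\le\min\{1/t,1/100\}$ and $C\log(1/\alpha)\le m\le t$. Up to universal constants, the bracket in (4) is the minimax error at confidence $1-\alpha$ in the subset-of-signals model. It is also the minimax error over all processes that satisfy Assumption 2.1 and have $m_t(1,\sqrt{2d})\ge m$ almost surely.*

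## 4 Examples

### 4.1 The independent setting

**Identical Gaussians.** If every step has covariance $\Sigma$, then (3) is of order $\sqrt{\operatorname{tr}\Sigma/t}+\sqrt{\|\Sigma\|\log(t/\alpha)/t}$. This is the error of the sample mean at confidence $1-\alpha/t$.

**High dimension.** In the subset-of-signals model with $d\ge t$ and $m\ge C\log(t/\alpha)$, the first term of (3) dominates. The radius is then $O(\sqrt{d/m})$, as if the good observations had been labeled.

### 4.2 Adaptive noise

Both examples are scalar and adapt the binary search construction for thresholds (Rakhlin et al., 2015). Given signs $\epsilon_b$, let $y_1=0$ and $y_{b+1}=y_b+2^{-b}\epsilon_b$. For $b\le t$, the difference $y_{t+1}-y_b$ has sign $\epsilon_b$ and magnitude at least $2^{-t}$. Let $Z_b$ be independent standard Gaussians, let $M$ be large, and put $w=e^{My_{t+1}}$.

**Unrestricted comparisons fail.** Take $\xi_b=e^{My_b}Z_b$ and $\epsilon_b=\operatorname{sign}Z_b$. As $M\to\infty$, with probability tending to one, every positive $\xi_b$ is below $w$ and every negative $\xi_b$ is below $-w$. Then $(\mu,\mu+w)$ holds about half the data while its mirror image is empty. Comparing all pairs of intervals would reject the true mean. This is why Algorithm 1 restricts the cell length.

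**The scale cannot be chosen in hindsight.** Now let the $\epsilon_b$ be independent of each other and of the $Z_b$, with $\mathbb P(\epsilon_b=1)=\frac14$. Set $\xi_b=e^{M}Z_b$ if $\epsilon_b=1$, and $\xi_b=e^{My_b}Z_b$ otherwise. Each of the roughly $t/4$ steps with $\epsilon_b=1$ has $e^{My_b}<w$, and so is $(w,w)$-precise. Yet given the signs, the observations are independent Gaussians whose standard deviations are all at least $we^{M2^{-t}}$. No error bound proportional to $w$ is possible. This is why Theorem 3.3 fixes $\sigma$ and $\tau$ outside the probability.

## 5 Related Work

Chierichetti et al. (2014) studied estimation from independent Gaussians with a common mean and different unknown variances. Pensia et al. (2022) and Devroye et al. (2023) treated symmetric unimodal noise. These works combine the median with dense clusters of observations, as Algorithm 1 does. Liang and Yuan (2020) proved a lower bound of order $g(\sqrt t/m^2)$ for most of the range of the scalar subset-of-signals model. Appendix D uses their two-scale construction and tracks the confidence level. Compton and Valiant (2024) matched that bound up to polylogarithmic factors. Locating the mean by comparing the counts of mirrored intervals is their idea, developed further in Compton and Valiant (2025).

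The closest work is Diakonikolas et al. (2025). For independent Gaussians with arbitrary covariances, they obtain error $\sqrt{d/m}+g(\sqrt t/m^2)$ up to polylogarithmic factors, when $m$ exceeds $d$ by a polylogarithmic factor. They average a localized sample along its low-variance directions and use a scalar estimator for what remains. We follow this division of labor. Their analysis uses Gaussian rejection sampling and fresh independent batches, whereas ours uses a pathwise contraction (Lemma C.2) and reuses the same data in every iteration. The weighted update is a mean shift step (Fukunaga and Hostetler, 1975). Treating a top eigenspace of logarithmic dimension with a net appears in Joly et al. (2017).

For dependent data, confidence sequences such as those of Wang and Ramdas (2023) use known bounds on the conditional variances. Mineiro and Howard (2023) control the empirical distribution of an arbitrary process by a union of martingale bounds over a countable multiresolution grid of values. Step 3 of Algorithm 1 uses that technique. Their price for a grid point grows with its depth and its distance from the origin, which here would introduce a dependence on $\sigma$ and $\mu$. Charging each cell to the first two observations it receives avoids this. Hultberg et al. (2026) also let the observations determine the discretization, in confidence bands for distribution functions.

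## 6 Discussion

At high confidence, an adversary who adapts the noise to the past is no more harmful than one who fixes Gaussian covariances in advance. Three limitations remain. For fixed $\alpha$, the second terms of (3) and (4) differ by up to $\log^{3/2}t$. The radius bound needs logarithmically many precise steps. Finally, the constants and the exponent of the running time are large, so the algorithm establishes what is achievable and is not yet practical.

## References

Y. Abbasi-Yadkori, D. Pál and C. Szepesvári. Improved algorithms for linear stochastic bandits. NeurIPS, 2011.

F. Chierichetti, A. Dasgupta, R. Kumar and S. Lattanzi. Learning entangled single-sample Gaussians. SODA, 2014.

S. Compton and G. Valiant. Near-optimal mean estimation with unknown, heteroskedastic variances. STOC, 2024.

S. Compton and G. Valiant. Attainability of two-point testing rates for finite-sample location estimation. Preprint, 2025.

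L. Devroye, S. Lattanzi, G. Lugosi and N. Zhivotovskiy. On mean estimation for heteroscedastic random variables. Ann. Inst. H. Poincaré Probab. Statist., 2023.

I. Diakonikolas, D. Kane, S. Liu and T. Pittas. Entangled mean estimation in high dimensions. STOC, 2025.

D. Freedman. On tail probabilities for martingales. Ann. Probab., 1975.

K. Fukunaga and L. Hostetler. The estimation of the gradient of a density function, with applications in pattern recognition. IEEE Trans. Inform. Theory, 1975.

B. Hultberg, D. Zachariah and A. H. Ribeiro. Anytime valid confidence bands for distribution functions. arXiv:2610.36149, 2026.

E. Joly, G. Lugosi and R. I. Oliveira. On the estimation of the mean of a random vector. Electron. J. Statist., 2017.

Y. Liang and H. Yuan. Learning entangled single-sample Gaussians in the subset-of-signals model. COLT, 2020.

P. Mineiro and S. Howard. Time-uniform confidence bands for the CDF under nonstationarity. arXiv:2302.14248, 2023.

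A. Pensia, V. Jog and P.-L. Loh. Estimating location parameters in sample-heterogeneous distributions. Information and Inference, 2022.

A. Rakhlin, K. Sridharan and A. Tewari. Sequential complexities and uniform martingale laws of large numbers. Probab. Theory Related Fields, 2015.

H. Wang and A. Ramdas. Catoni-style confidence sequences for heavy-tailed mean estimation. Stochastic Process. Appl., 2023.

## Appendix A. Tools

We use the Azuma–Hoeffding inequality and the following two published results.

**Freedman (1975).** Let $S$ be a martingale started at zero, with increments bounded by one in absolute value and total conditional variance $Q$. For every $v>0$,
$$\mathbb P\big(|S_n|\ge\sqrt{2v\ell}+\ell,\ Q\le v\big)\le2e^{-\ell}.$$
For a fixed interval $I$, put $\Lambda(I)=\sum_{b\le n}\mathbb P_{b-1}(Y_b\in I)$. A union bound over $v=1,\dots,t$ shows that, with probability at least $1-2te^{-\ell}$,
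$$|N(I)-\Lambda(I)|\le\sqrt{2\ell(\Lambda(I)+1)}+\ell. \tag{5}$$

**Abbasi-Yadkori et al. (2011, Theorem 1).** Let $z_b$ be predictable vectors and let $\eta_b$ be adapted, conditionally $1$-sub-Gaussian scalars. Put $S_s=\sum_{b\le s}\eta_bz_b$ and $Q_s=\sum_{b\le s}z_bz_b^\top$. For $\lambda>0$, with probability at least $1-\delta$, for all $s$,
$$S_s^\top(\lambda\,\mathrm{Id}+Q_s)^{-1}S_s\le\log\det(\mathrm{Id}+Q_s/\lambda)+2\log(1/\delta). \tag{6}$$

If $F$ is nonnegative and concave on $[0,\infty)$, then $F(r)/r$ is nonincreasing and $F$ is subadditive. We use both facts repeatedly.

**Lemma A.1.** *For $0<\eta<1$, with probability at least $1-t^2\eta$, every pair $a<b\le t$ satisfies $\|X_a-\mu\|\le\|X_a-X_b\|/\eta$.*

*Proof.* Condition on $\mathcal F_{b-1}$. We may assume $r=\|\xi_a\|>0$. Let $u=\xi_a/r$, and let $F$ be the conditional distribution function of $|\langle u,\xi_b\rangle|$. A violation implies $|\langle u,\xi_b\rangle-r|<\eta r$. By symmetry and concavity, this has probability at most
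$$\tfrac12\big[F((1+\eta)r)-F((1-\eta)r)\big]\le\tfrac{\eta}{1+\eta}F((1+\eta)r)\le\eta .$$
Sum over the pairs. ∎

## Appendix B. Proof of Theorem 3.1

### B.1 Coverage

Step 1 excludes $\nu$ with probability at most $t^2e^{-\ell}$, by Lemma A.1. Step 2 excludes it with probability at most $2e^{-\ell}$, by symmetry and Azuma–Hoeffding.

Call a pair $(I,I')$ of disjoint cells of equal length *misleading* if $\nu$ is at least as close to the midpoint of $I'$ as to that of $I$. In that case $\nu\notin I$. Each conditional law consists of a possible atom at $\nu$ and a symmetric density that decreases away from $\nu$. Hence $\zeta_i=\mathbf 1_{Y_i\in I}-\mathbf 1_{Y_i\in I'}$ is conditionally at least as likely to be $-1$ as $+1$. Since $\cosh\lambda\le e^{\lambda^2/2}$,
$$\mathbb E\big[e^{\lambda\zeta_i-\lambda^2\zeta_i^2/2}\mid\mathcal F_{i-1}\big]\le1\qquad(\lambda\ge0).$$
Apply Markov's inequality with $\lambda=\sqrt{2\ell/v}$ for each $v=1,\dots,t$. For any $\mathcal F_b$-measurable misleading pair, we get
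$$\mathbb P_b\Big(\sum_{i>b}\zeta_i>\Big(2\ell\sum_{i>b}\zeta_i^2\Big)^{1/2}\Big)\le te^{-\ell}. \tag{7}$$

For $a<b$, list all misleading pairs such that:

- their length $w$ is a power of two in $[\,|Y_a-Y_b|,\ e^{2\ell}|Y_a-Y_b|\,]$;
- $I$ contains $Y_a$;
- $I'$ is within distance $tw$ of $I$.

This list is $\mathcal F_b$-measurable and has $O(\ell t^3)$ entries. So with probability $1-O(\ell t^6e^{-\ell})$, the event in (7) occurs for no entry of any list.

Suppose Step 3 excludes $\nu$. Then a misleading pair fires, so $N(I)\ge3$. Let $a<b$ be the first two indices whose observations lie in $I$. We have
$$|Y_a-Y_b|\le w\le e^{2\ell}D\le e^{2\ell}|Y_a-Y_b|,$$
so the pair is on the list for $(a,b)$. Moreover $\sum_{i>b}\zeta_i\ge N(I)-2-N(I')$ and $\sum_{i>b}\zeta_i^2\le N(I)+N(I')$. The event in (7) therefore occurs.

The total failure probability is $O(\ell t^6e^{-4k})$, which is at most $e^{-3k}$ for large $K$.

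### B.2 Length

We may assume $m\le t$. Measure lengths in units of $\sigma$, and let $w\in[8,16)$ be the length corresponding to a power of two. Put
$$\varphi=\sqrt t\,\ell^{3/2}/m^2,\qquad\Delta=C_0\,g(\varphi),\qquad h=\min\{\Delta,1\}.$$
From $C_0\ell\le m\le t$ and $C_0\ge1$ we obtain
$$t^{-1/2}\le\Delta\le t^{1/2},\qquad h^2\Delta\ge C_0\varphi,\qquad mh\ge C_0\ell. \tag{8}$$
The last inequality uses $m\varphi^{1/3}=m^{1/3}t^{1/6}\ell^{1/2}\ge\ell$.

If $w>e^{2\ell}D$, Step 1 already gives half-length at most $16e^{-\ell}\le\Delta$. Otherwise Step 3 uses cells of length $w$. We show that all points below $\nu-3\Delta$ are then removed. The other side is symmetric.

**A fixed pair of cells.** The grid spacing is less than $1/t\le h$. So there are deterministic cells
$$I=(\nu-h',\ \nu-h'+w),\qquad I'=(\nu-\Delta'-w,\ \nu-\Delta'),$$
with $h'\in[h,2h]$ and $\Delta'\in[2\Delta,3\Delta]$. They are disjoint and within distance $tw$. If they fire, every point below $\nu-(h'+\Delta')/2$ is removed, which suffices.

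Let $F_b(r)=\mathbb P_{b-1}(|Y_b-\nu|\le r)$ and $x=w+\Delta'$. Then
$$\begin{aligned}
2\big[\mathbb P_{b-1}(Y_b\in I)-\mathbb P_{b-1}(Y_b\in I')\big]
&=F_b(h')+F_b(w-h')+F_b(\Delta')-F_b(x)\\
&\ge F_b(h')+F_b(x-h')-F_b(x)\\
&\ge F_b(h')-(h'/x)F_b(x).
\end{aligned}$$
The last line is nonnegative at every step. When $F_b(1)\ge\frac12$ it is at least $h/2-h/4$. If there are $m$ such steps, then
$$\Gamma:=\Lambda(I)-\Lambda(I')\ge mh/8. \tag{9}$$
Concavity also gives $\mathbb P_{b-1}(Y_b\in I')\le wF_b(\Delta')/(2\Delta')\le8F_b(\Delta)/\Delta$. With $A=\sum_bF_b(\Delta)$, this means $\Lambda(I')\le8A/\Delta$.

**One of the two tests succeeds.** The conditional mean of $\operatorname{sign}(Y_b-\nu+\Delta)$ is $F_b(\Delta)$. Outside an event of probability $O(te^{-\ell})$, inequality (5) holds for both cells and
$$\sum_b\operatorname{sign}(Y_b-\nu+\Delta)\ge A-\sqrt{2t\ell}.$$
If $A>3\sqrt{t\ell}$, Step 2 removes $\nu-\Delta$ and, by monotonicity, every smaller point.

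Otherwise $\Lambda(I')\le24\sqrt{t\ell}/\Delta$, and (8) gives
$$(mh)^2\ge C_0m^2\varphi/\Delta\ge C_0\,\ell\,\Lambda(I')/24 .$$
Together with (8) and (9), this yields $\Gamma\ge c\sqrt{C_0}\,\big(\ell+\sqrt{\ell\Lambda(I')}\big)$. For large $C_0$, inequality (5) then places both counts within $\Gamma/8$ of $\Lambda(I)$ and $\Lambda(I')$ respectively. Hence $N(I)-N(I')\ge3\Gamma/4$, while the firing threshold is at most
$$2+2\sqrt{\ell(\Lambda(I')+\Gamma)}\le\Gamma/2 .$$
The pair fires. The failure probability for both sides together is $O(te^{-\ell})\le e^{-3k}$. ∎

## Appendix C. Bounds in Arbitrary Dimension

### C.1 Contraction outside the subspace

For a split time $s$ and a bandwidth $R$, put $x_b=\xi_b/R$ and $\kappa_b=\kappa(x_b)$. For a unit vector $v$ and $j\in\{1,2\}$, define
$$W=\sum_{b\le s}\kappa_b,\qquad q(v)=\sum_{b\le s}\kappa_b^2\langle v,x_b\rangle^2,\qquad G_j(v)=\sum_{b\le s}\kappa_b^j\langle v,x_b\rangle .$$

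**Lemma C.1.** *With probability at least $1-6t^3e^{-k/2}$, for all $s\le t$, all powers of two $R$, all $\lambda\in\{1,\dots,t\}$, both $j$, and all unit vectors $v$,*
$$|G_j(v)|\le1+\sqrt{(\lambda+q(v))(W/\lambda+k)}. \tag{10}$$

*Proof.* The map $f(y)=\kappa(y)^jy$ is odd. It satisfies
$$\|f(y)\|\le\min\{\|y\|,\ 1/\|y\|,\ \tfrac12\},\qquad\|f(y)\|^2\le\kappa(y).$$
Given $R$, let $a$ be the first index with $\|\xi_a\|/R\in[1/(2t),2t]$. The terms $f(x_b)$ with $b\le a$ have total norm at most one. If there is no such index up to $s$, the same is true of the whole sum. It remains to control the terms with $a<b\le s$.

All projections of $\xi_b$ are conditionally symmetric, so $\xi_b$ is too. Write $\xi_b=\eta_b\tilde\xi_b$, where the first nonzero coordinate of $\tilde\xi_b$ is positive, and set $\eta_b=0$, $\tilde\xi_b=0$ if $\xi_b=0$. Given $\mathcal F_{b-1}$ and $\tilde\xi_b$, the variable $\eta_b$ is a fair sign or zero. For any $\mathcal F_a$-measurable $R$, we may therefore apply (6) after time $a$, with $z_b=f(\tilde\xi_b/R)$ and $\delta=e^{-k/2}$.

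Here $\log\det(\mathrm{Id}+Q_s/\lambda)\le\operatorname{tr}Q_s/\lambda\le W/\lambda$ and $v^\top Q_sv\le q(v)$. Cauchy–Schwarz now gives (10).

For each fixed $a$, at most $3t$ powers of two satisfy $\|\xi_a\|/R\in[1/(2t),2t]$, and they are $\mathcal F_a$-measurable. Take a union bound over $a$, these $R$, $\lambda$ and $j$. ∎

The next lemma is deterministic, so $\theta$ may depend on all the data.

**Lemma C.2.** *Assume (10). Suppose that $\theta$, $X_a$ and at least $48k$ of the points $X_{1:s}$ lie within distance $R$ of $\mu$. Let $V=V(s,a,R)$, and let $\bar X$ and $W_\theta$ be as in Algorithm 2. Then*
$$\|(\mathrm{Id}-\Pi_V)(\bar X-\mu)\|\le\tfrac12\|\theta-\mu\|+33R/\sqrt{W_\theta}.$$

*Proof.* If $V=\mathbb R^d$ there is nothing to prove. Otherwise fix a unit vector $v\perp V$ and drop it from the notation.

Shifting the argument of $\kappa$ by a vector of norm at most one changes its value by a factor of at most three. In particular $W\le3W_\theta$. The $48k$ nearby points give $W\ge24k$ and $W_2:=\sum_{b\le s}\kappa_b^2\ge12k$. Taking $\lambda=\lceil W/k\rceil\le2W/k$ in (10) yields
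$$G_j^2\le6k(\lambda+q). \tag{11}$$

*Variance along $v$.* The matrix $B$ in (2) has trace at most $\sum_b\kappa(x_b-x_a)\le3W$. Therefore $v^\top Bv\le3W/k$, and
$$\beta:=\sum_{b\le s}\kappa_b^2\langle v,x_b-x_a\rangle^2\le9\,v^\top Bv\le27W/k .$$
Put $y=\langle v,x_a\rangle$. Expanding the square and using (11),
$$q=\beta+2yG_2-y^2W_2\le\beta+G_2^2/W_2\le\beta+(\lambda+q)/2 .$$
Hence $q\le2\beta+\lambda\le56W/k$. Applying (11) again gives $G_1^2\le348W$.

*Bias from the weights.* Let $z=(\theta-\mu)/R$ and $\kappa_b'=\kappa(x_b-z)$. Then
$$\kappa_b'-\kappa_b=\kappa_b\kappa_b'E_b,\qquad E_b=2\langle x_b-z,z\rangle+\|z\|^2 .$$
Since $\|z\|\le1$, we have $E_b^2\le5\|z\|^2(1+\|x_b-z\|^2)=5\|z\|^2/\kappa_b'$. By Cauchy–Schwarz,
$$\Big|\sum_b\kappa_b'\langle v,x_b\rangle\Big|\le|G_1|+\sqrt q\,\Big(\sum_b\kappa_b'^2E_b^2\Big)^{1/2}\le|G_1|+\|z\|\sqrt{5qW_\theta}.$$
Divide by $W_\theta$ and use $W\le3W_\theta$ to obtain
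$$\frac{|\langle v,\bar X-\mu\rangle|}{R}\le\sqrt{\frac{1044}{W_\theta}}+\|z\|\sqrt{\frac{840}{k}} .$$
For large $K$ we have $k\ge3360$, and the claim follows. ∎

### C.2 Proof of Theorem 3.2

Fix $t\ge48k+2$. For each split time $s$, let $R_s^*=\operatorname{dist}_s(\mu)$. Call $(s,a,R,u)$ *relevant* if $a\le s$, $R$ is a power of two in $[R_s^*,10e^kR_s^*]$, and $u\in U(V(s,a,R))$. This family is used only in the analysis. It has at most $2kt^27^k$ members, and those with split time $s$ are $\mathcal F_s$-measurable.

Let $\mathcal E_t$ be the event that:

1. the conclusion of Lemma A.1 holds with $\eta=e^{-k}$;
2. the conclusion of Lemma C.1 holds;
3. for every relevant tuple, Algorithm 1 on $(\langle u,X_b\rangle)_{s<b\le t}$ covers $\langle u,\mu\rangle$.

Apply Theorem 3.1(a) conditionally on $\mathcal F_s$. Since $7<e^2$, for large $K$,
$$\mathbb P(\mathcal E_t^c)\le t^2e^{-k}+6t^3e^{-k/2}+2kt^2e^{-k}\le\alpha/(2t^2).$$

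Work on $\mathcal E_t$ and fix $s$. We show by induction that $\|\theta-\mu\|\le r$ throughout the loop. Item 1 gives the base case. If $D=0$ the loop is not entered, so assume $D>0$. At least two observations lie within $R_s^*$ of $\mu$, so $r\le e^kD\le2e^kR_s^*$.

The function $\operatorname{dist}_s$ is $1$-Lipschitz. The induction hypothesis therefore gives
$$R_s^*\le R\le4r+2R_s^*\le10e^kR_s^*. \tag{12}$$
So all tuples used in this iteration are relevant, and $\Pi_V\mu$ is feasible in Step 3. Any feasible $p$ has $|\langle u,p-\Pi_V\mu\rangle|\le2\rho$ on a $\frac12$-net. Hence $\|p-\Pi_V\mu\|\le4\rho$.

Since $R\ge r+\operatorname{dist}_s(\theta)$, the hypotheses of Lemma C.2 hold. Adding the errors in $V$ and in its complement shows that the proposed center is within $r'$ of $\mu$. This completes the induction, and summing $\mathbb P(\mathcal E_t^c)$ over $t$ proves (1).

For the running time, note that $R\ge D/2$ and $W_\theta\le t$ always hold. Every accepted radius is thus at least $D/\sqrt t$. The radius starts at $e^kD$ and shrinks by a factor of at least $4/3$ in each accepted iteration, so there are $O(k)$ iterations per split. Each costs $e^{O(k)}\operatorname{poly}(t,d)$. ∎

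### C.3 Proof of Theorem 3.3

Add two requirements to $\mathcal E_t$:

4. for every relevant tuple and every integer $m\in[C_0\ell,t]$, the implication in Theorem 3.1(b) holds;
5. for every $j\ge192k$, if $j$ precise steps occur by time $t$, then at least $j/4$ of the first $j$ have $\|\xi_b\|\le\tau$.

Item 4 fails with probability at most $2kt^3e^{-k}$. Whether a step is precise is predictable, so Azuma–Hoeffding bounds the failure probability of item 5 by $e^{-j/8}$ for each $j$. For large $K$, all five items hold with probability at least $1-\alpha/t^2$. They therefore hold for all $t\ge2$ with probability at least $1-\alpha$.

Suppose $m_t\ge C\log(t/\alpha)$, with $C$ large enough that $j=\lfloor m_t/2\rfloor\ge\max\{192k,C_0\ell\}$. Let $s$ be the time of the $j$-th precise step. This is one of the splits tried by the algorithm.

At least $j$ precise steps follow $s$. By item 4, every iteration for this split has
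$$\rho\le3C_0\,\sigma\,g\big(\sqrt t\,\ell^{3/2}/j^2\big). \tag{13}$$
By item 5, at least $j/4\ge48k$ of the points $X_{1:s}$ lie within $\tau$ of $\mu$. In particular $R_s^*\le\tau$.

If $D=0$ the radius is zero. Otherwise Step 3 is always feasible, so the loop stops with $r'>3r/4$. That is,
$$r/4<33R/\sqrt{W_\theta}+4\rho. \tag{14}$$
There are two cases.

- If $r\ge R_s^*$, then (12) gives $R\le6r$. Since $W_\theta\ge24k$, we have $33R/\sqrt{W_\theta}\le r/8$ for large $K$. Then (14) gives $r\le32\rho$.
- If $r<R_s^*$, then $R\le6\tau$, and at least $j/4$ of the points $X_{1:s}$ lie within $2\tau$ of $\theta$. Therefore
$$\frac{W_\theta}{R^2}=\sum_{b\le s}\frac1{R^2+\|X_b-\theta\|^2}\ge\frac{j}{160\,\tau^2},$$
and (14) gives $r\le C\tau/\sqrt j+16\rho$.

In both cases (13) yields (3), because the algorithm returns its smallest ball. ∎

## Appendix D. Proof of Theorem 3.4

It suffices to bound $r$ below by each of the two terms separately.

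**The dimension term.** Give $m$ observations covariance $\mathrm{Id}$ and the others covariance $t\,\mathrm{Id}$. Draw $\mu\sim\mathcal N(0,\mathrm{Id}/m)$. The posterior is a spherical Gaussian with variance at least $1/(3m)$ per coordinate. Any ball of radius $r$ thus has posterior mass at most $\mathbb P(\chi_d^2\le3mr^2)$. The Paley–Zygmund inequality gives $\mathbb P(\chi_d^2>d/2)\ge1/12>\alpha$. Hence $r\ge\sqrt{d/(6m)}$.

**Reduction to testing.** For the second term we vary only the first coordinate, and let the others be independent standard Gaussians. Put
$$L=\log(1/\alpha),\qquad\varphi=\sqrt t\,L^{3/2}/m^2,\qquad\Delta_0=g(\varphi).$$
Let $H^2(f,f')=\int(\sqrt f-\sqrt{f'})^2$. Suppose $H^2(f,f')\le L/(10t)$. By Le Cam's inequality, the two error probabilities of any test between $t$ draws from $f$ and $t$ draws from $f'$ sum to at least
$$\tfrac12(1-H^2/2)^{2t}\ge\tfrac12\alpha^{1/5}>4\alpha. \tag{15}$$

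Fix a small universal constant $\varepsilon$. If $m>(\varepsilon/2)^{3/2}t$, then $\Delta_0\le C\sqrt{L/t}$. Applying (15) to unit Gaussians whose means differ by $c\sqrt{L/t}$ proves the claim in this case.

**Hiding the precise observations.** Now let $m\le(\varepsilon/2)^{3/2}t$, and set
$$\pi_0=2m/t,\qquad S=\varepsilon\Delta_0\sqrt{t/L},\qquad\Delta=\varepsilon^2\Delta_0 .$$
Then $\pi_0\le\frac12$, $S\ge\varepsilon(t/m)^{2/3}\ge2$ and $\Delta\le S$. Let $\gamma_S$ be the $\mathcal N(0,S^2)$ density, and let $f=(1-\pi_0)\gamma_S+\pi_0\gamma_1$.

Among $t$ draws from $f$, at least $m$ come from $\gamma_1$, except with probability $e^{-m/4}\le\alpha$. Conditioning on the components shows that the estimator has error at most $r$ with probability at least $1-2\alpha$, under both $f$ and $f(\cdot-\Delta)$.

Shift the two components one at a time. The triangle inequality for $H$ and joint convexity of $H^2$ give
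$$H^2\big(f,f(\cdot-\Delta)\big)\le2\pi_0^2\int\frac{(\gamma_1(x)-\gamma_1(x-\Delta))^2}{\gamma_S(x)}\,dx+\frac{\Delta^2}{2S^2}.$$
For $a\in[0,\Delta]$ we have $1/\gamma_S(x)\le CSe^{(x-a)^2/4}$. So $\gamma_1(\cdot-a)$ and its derivative in $a$ both have squared norm at most $CS$ in $L^2(dx/\gamma_S)$. The integral is therefore at most $CS\min\{1,\Delta^2\}$.

Since $\Delta_0\min\{1,\Delta_0^2\}=\varphi$, we conclude that
$$H^2\le C\varepsilon\,\frac{m^2}{t^2}\sqrt{\frac tL}\;\varphi+\frac{\varepsilon^2L}{2t}\le\frac{C'\varepsilon L}{t},$$
where $C'$ does not depend on $\varepsilon$. Choose $\varepsilon$ so that this is at most $L/(10t)$. If $r<\Delta/2$, the estimator would give a test whose error probabilities sum to at most $4\alpha$, contradicting (15). Hence $r\ge\varepsilon^2g(\varphi)/2$. ∎
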